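# Does a Universal Value Learner Ever Make Up Its Mind?

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

An agent that learns its values by watching a person may never get them exactly right. We would at least like it to settle on something. Otherwise no amount of good behaviour tells us what it will want later.

Everitt, Filan, Daswani and Hutter (2015), building on Sezener (2015), propose a universal prior for inverse reinforcement learning (IRL). The agent considers every computable belief and utility function that its *principal* might have, weights them by simplicity, and assumes that the principal acts optimally. The authors note that optimality may be too much to assume, and they ask whether the posterior converges to the truth. We ask a question that comes before theirs. *If the principal sometimes slips, does the posterior converge to anything?*

There are good reasons to expect that it does. The agent obeys conservation of expected ethics (Armstrong, 2015), so it is certain that its own posterior will converge. Its model explains every finite record of mistakes. And accidental slips carry no information about what the principal wants.

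Nevertheless, the posterior diverges, in a strong sense and on every universal machine. Almost every way of valuing outcomes regains a fixed positive share of the agent's credence infinitely often.

Earlier negative results on IRL concern whether the inferred utility is *correct*. Armstrong and Mindermann (2018) show that behaviour does not determine the values of an irrational principal, and argue that simplicity priors do not help. Hong et al. (2023) and Skalse and Abate (2024) study the errors caused by a wrong model of behaviour.

Posteriors that fail to settle are known in statistics. Berk (1966) gives an example with two equally wrong hypotheses. Closest to our result, Freedman (1965) shows that for topologically generic pairs of a prior and an i.i.d. source on the integers, the posterior visits every open set. Such a statement does not decide the matter for any given prior. For Solomonoff's prior, the non-convergence results of Hutter and Muchnik (2007) and Lattimore and Hutter (2015) concern null sets of sequences. The oscillating martingales of Leike and Hutter (2014) have amplitudes tending to zero. In our result the prior is given in advance, the failure has probability one, and the amplitude does not decay.

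**Our contributions.** We show the following.

- The posterior converges if and only if the principal's deviations from the rational model are summable (Corollary 11). For a principal who slips with probability $\varepsilon_t$ at time $t$, the condition is $\sum_t\varepsilon_t<\infty$.
- When the condition fails, almost every utility function $v$ on outcomes has a number $c>0$ such that *every* neighbourhood of $v$ gets posterior probability at least $c$ infinitely often (Theorem 10).
- The number of changes of mind grows at exactly the inverse busy beaver rate: there are on the order of $k$ by the $k$th busy beaver number (Theorem 12).
- These three results hold on every universal machine. On some machines, the agent becomes nearly certain of every $v$ in turn, and acts on it (Theorem 13).

**Outline.** Section 2 gives the model. Section 3 treats principals whose errors die out, and Section 4 those whose errors do not. Section 5 measures how often and how far the posterior moves. Sections 6–8 contain examples, discussion and conclusions.

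# 2 Preliminaries

In each cycle the principal picks $b$ from a finite set $\mathcal B$ with $|\mathcal B|\ge2$. The agent and the world then supply an *outcome* $x$ from a finite set $\mathcal X=\hat{\mathcal A}\times\mathcal O$ of action-observation pairs. The history after $t$ cycles is $h_t=b_1x_1\dots b_tx_t$, and has length $t$. For a principal policy $\nu$, write $\nu(h_t)=\prod_{i\le t}\nu(b_i\mid h_{i-1})$. The agent never modifies the principal.

A *mind* $\theta=(\psi,w)$ consists of a positive computable belief $\psi(x\mid hb)$ and a computable utility function $w$ from nonempty histories to $[0,1]$. Its policy $\tau_\theta$ is uniform on the actions with highest optimal $Q$-value, for a fixed discount $\gamma\in[0,1)$. The uniform belief is $\psi_0$. We identify $v\in[0,1]^{\mathcal X}$ with the function $hbx\mapsto v(x)$, and $\|\cdot\|$ is the supremum norm.

Let $K$ be prefix complexity on a universal (additively optimal) machine. Programs are indexed by positive integers, and an index records whether it is for a belief or a utility function. The complexity of a function is the least complexity of an index for it.

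**Definition 1** (Universal IRL posterior)**.** Let $p(\psi,w)=2^{-K(\psi)-K(w)}$ and
$$M_t(\theta)=\frac{p(\theta)\tau_\theta(h_t)}{\sum_{\theta'}p(\theta')\tau_{\theta'}(h_t)}.$$

The $w$-marginal of $M_t$ is equation (24) of Everitt et al. (2015), normalised.

The real principal follows a computable stochastic policy $\mu$. Outcomes come from a kernel $\sigma(x\mid hb)$, which combines the agent's policy and the world. Together they give a law $P$ on infinite histories.

**Definition 2** (Deviation)**.** The *deviation* of the principal at $h$ is
$$d(h)=\min_{\emptyset\ne S\subseteq\mathcal B}\ \sum_b\Big(\sqrt{\mu(b\mid h)}-\sqrt{\mathrm{unif}_S(b)}\Big)^2 .$$
The *clock* is $\Lambda_t=\sum_{i<t}d(h_i)$, and $D$ is the event $\Lambda_t\to\infty$.

Thus $d(h)$ is the squared Hellinger distance to the nearest choice that a rational principal could make. Expanding the square gives, for every $S$,
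$$\sum_b\sqrt{\mu(b\mid h)\,\mathrm{unif}_S(b)}\le1-d(h)/2\le e^{-d(h)/2}.\tag{1}$$
In particular, $\mu(b\mid h)\le e^{-d(h)}$ for every $b$.

Our divergence results use the following assumption.

**Assumption 3.** Either (a) $\sigma$ is computable, or (b) $D$ contains every infinite history.

Case (b) allows any agent and any world, including the incomputable Bayes-optimal agent.

**Complexity.** We use two standard facts (Downey and Hirschfeldt, 2010). Let $q\ge0$ be lower semicomputable with $\sum_eq(e)\le1$. The *coding theorem* gives $c>0$ with $2^{-K(e)}\ge c\,q(e)$ for all $e$. The *Kraft–Chaitin theorem* gives a prefix machine whose complexity $K'$ satisfies $q(e)/4\le2^{-K'(e)}\le q(e)$. The letters $c,C$ denote positive constants that may change from line to line.

Define
$$\alpha_N=2^{-K(N)},\qquad T(n)=\sum_{N\ge n}\alpha_N,\qquad a_N=\frac{\alpha_N}{T(N)},\qquad \ell(n)=\log_2\frac1{T(n)}.$$
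The coding theorem gives $\alpha_N\ge c/N^2$. For strictly increasing computable $H$ it gives $\alpha_{H(N)}\ge c\,\alpha_N$, and so
$$\ell(H(n))\le\ell(n)+O(1).\tag{2}$$
In particular $1-a_N=T(N+1)/T(N)$ is bounded away from zero. Hence $a_N$ is within a constant factor of $\ell(N+1)-\ell(N)$, and
$$\sum_{N\le n}a_N=\Theta(\ell(n))\to\infty.\tag{3}$$
The function $\ell$ is an inverse busy beaver function. If $B(k)$ is the largest integer of plain complexity at most $k$, then $\ell(B(k))=k+O(\log k)$ by Andreev (2016, Theorem 1).

**Rational probabilities.** In all proofs we may assume that $\mu$ takes positive rational values that can be computed exactly. To see this, choose such a policy $\tilde\mu$ with $\tilde\mu(b\mid h)\ge(1-2^{-|h|-2})\mu(b\mid h)$. Then $\tilde\mu(h)\ge\mu(h)/2$, so $P\le2\tilde P$. The squared Hellinger distance between the two policies at $h$ is at most $2^{-|h|-1}$, so they define the same set $D$. The posterior is a function of the history alone. Each of our theorems says that some event has zero or arbitrarily small probability, and therefore transfers from $\tilde P$ to $P$.

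After this reduction the deviations are algebraic numbers, so comparisons between their sums are decidable.

**Martingales.** The ratio $Z^\theta_t=\tau_\theta(h_t)/\mu(h_t)$ is a $P$-martingale with mean 1. For a set $E$ of minds, put $Z_t(E)=\sum_{\theta\in E}p(\theta)Z_t^\theta$, and let $Z_t$ be the sum over all minds. Then $M_t(E)=Z_t(E)/Z_t$. *Ville's inequality* says that a nonnegative supermartingale started at $z$ ever reaches $z'$ with probability at most $z/z'$.

# 3 Summable Deviation

The positive half of the answer follows the classical Hellinger criterion for absolute continuity (Kabanov et al., 1977).

**Theorem 4** (Settling)**.** *For any $\sigma$, almost surely outside $D$, the posterior $M_t$ converges in total variation.*

*Proof.* Each $Z_t^\theta$ converges almost surely. Let finite sets $E_j$ increase to the set of all minds. The variables $\sup_tZ_t(E_j^c)$ decrease in $j$, and by Ville's inequality their limit is almost surely zero. So the vector $(p(\theta)Z_t^\theta)_\theta$ converges in the sum norm. It remains to show that its limit is nonzero outside $D$.

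Let $S(h)$ be the first minimiser in Definition 2, and put
$$Y_t=1-\sqrt{\mathrm{unif}_{S(h_t)}(b_{t+1})/\mu(b_{t+1}\mid h_t)}.$$
Then $\mathbb E[Y_t\mid h_t]=d(h_t)/2$ and $\mathbb E[Y_t^2\mid h_t]=d(h_t)$. Almost surely outside $D$, it follows that $\sum Y_t^2<\infty$. Also $\sum Y_t$ converges there, since a martingale converges where its conditional variances are summable. Hence $\prod_{t\ge m}(1-Y_t)^2$ has a positive limit for some $m$.

Let $w_m(hbx)$ be 1 if $|h|<m$ or $b\in S(h)$, and 0 otherwise. The mind $(\psi_0,w_m)$ is uniform on $\mathcal B$ for $m$ cycles and on $S(h)$ afterwards. Its likelihood ratio therefore has a positive limit. □

# 4 Unsummable Deviation

**Definition 5** (Recurrent values)**.** Along an infinite history, $v\in[0,1]^{\mathcal X}$ is *recurrent* if
$$\inf_{\varepsilon>0}\ \limsup_{t\to\infty}\ M_t\big(\|w-v\|<\varepsilon\big)>0.$$

For a convergent posterior, only the atoms of the limit are recurrent. We will show that on $D$ almost every $v$ is.

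The idea is as follows. The agent can explain slips only by writing them into the principal's mind, which is a finite object. Some of its hypotheses therefore list the slips up to a certain point and predict none after that. Such a hypothesis can reuse the last part of its list as a description of $v$, at no extra cost in length. If the principal then happens to avoid slips for long enough, the hypothesis gains a constant share of the posterior, and so does the $v$ that the noise spelled out. For a list that stops at the $N$th opportunity, the necessary luck has probability about $a_N$. By (3), it occurs infinitely often.

## 4.1 The Weight of Competing Explanations

We first bound the total weight that a lucky hypothesis has to compete with.

**Lemma 6** (Ceiling)**.** *For every $\lambda\ge1$ and all sufficiently large $n$,*
$$P\big(\exists t:\ \Lambda_t\ge n\text{ and }Z_t>3\lambda T(n)\big)\le2/\lambda.$$

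*Proof.* Let $E$ consist of the minds whose belief and utility function both have an index below $n$. Then $|E|\le n^2$ and $p(E^c)\le2T(n)$. Except with probability $1/\lambda$, Ville's inequality gives $Z_t(E^c)\le2\lambda T(n)$ for all $t$.

By (1), $e^{\Lambda_t/2}\sum_{\theta\in E}\sqrt{Z_t^\theta}$ is a supermartingale. Except with probability $1/\lambda$, it stays below $\lambda n^2$. In that case $\Lambda_t\ge n$ implies $Z_t(E)\le\lambda^2n^4e^{-n}$. This is at most $T(n)$ for large $n$, because $T(n)\ge c/n^2$. □

## 4.2 Reading Values from Noise

**Rounds.** Divide the history into rounds $N=1,2,\dots$. Round $N$ consists of a *message phase* followed by a *streak phase*. Each phase lasts until the clock has advanced by at least $N$ since the phase began. Let $s_N$ be the time at which message phase $N$ ends, with $s_N=\infty$ if this never happens. Then $D$ is the event that all $s_N$ are finite.

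We apply arithmetic coding within each phase. Start with the interval $[0,1)$. At history $h$, cut the current interval into half-open pieces with lengths proportional to $\mu(\cdot\mid h)$, and keep the piece for the action taken. The leftmost piece belongs to the most probable action $b^*(h)$. A fixed order on $\mathcal B$ breaks ties and arranges the other pieces. The length of the interval is the product of the action probabilities so far in the phase. By (1), it is at most $e^{-N}$ when a phase of round $N$ ends.

Conversely, take independent uniform variables $U_N,U'_N$ on $[0,1)$. Let the principal choose the piece containing $U_N$ during message phase $N$, and the piece containing $U_N'$ during streak phase $N$. Let $\sigma$ use separate randomness. Multiplying interval lengths shows that the history has law $P$. We work on this probability space from now on. Note that $s_N$ is independent of $U_N'$.

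**Messages.** Let $\phi:[0,1)\to[0,1]^{\mathcal X}$ deal out the binary digits of its argument to the coordinates in turn. It preserves Lebesgue measure, and maps rationals computably to rational vectors. The *messages* $v_N=\phi(U_N)$ are thus independent and uniform.

**Lemma 7** (Deadlines)**.** *Under Assumption 3, for every $\delta>0$ there is a strictly increasing computable $H$ with $P(H(N)<s_N<\infty)\le\delta$ for all large $N$. In case (b), one $H$ depending only on $\mu$ satisfies $s_N\le H(N)$ on all histories.*

*Proof.* In case (b), the histories on which $s_N$ has not yet occurred form a decidable tree with no infinite path. By König's lemma the tree is finite, and its height can be found by search.

In case (a), fix a rational $r$ with $P(D)-\delta<r<P(D)$. Search for $H(N)>H(N-1)$ with $P(s_N\le H(N))>r$. Since $P(s_N<\infty)$ decreases to $P(D)$, the search succeeds and the bound follows. □

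**Scripts.** Fix such an $H$. Compute a common denominator $Q_N$ for all interval endpoints that can arise in the first $H(N)$ cycles. A *script of rank $N$* is a tuple
$$u=(u_1,u_1',\dots,u_{N-1},u_{N-1}',u_N)\in\{0,1/Q_N,\dots,1-1/Q_N\}^{2N-1}.$$
It defines a computable deterministic policy $y_u$. For the first $\min(s_N,H(N))$ cycles, $y_u$ acts as the principal would with these numbers in place of the uniform variables. After that it plays $b^*$. For $t\le\min(s_N,H(N))$, exactly a fraction $\mu(h_t)$ of the scripts of rank $N$ reproduce the principal's actions in $h_t$.

The utility function of the script is
$$w_u(hbx)=(1-2^{-N})\,\phi(u_N)(x)+2^{-N}\,\mathbf 1[b=y_u(h)].$$
Under $\psi_0$ the principal cannot influence the expectation of the first term. Therefore $\tau_{\psi_0,w_u}=y_u$.

Spread the weight $\alpha_N$ evenly over the scripts of rank $N$, and let $q(w)$ be the total weight of scripts with $w_u=w$. The function $w_u$ determines, and is determined by, three finite objects: $N$, the vector $\phi(u_N)$, and the restriction of $y_u$ to histories shorter than $H(N)$. These give it a canonical index. The coding theorem, applied to canonical indices, yields
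$$2^{-K(w)}\ge c\,q(w).\tag{4}$$

**Luck.** Fix $\beta\in(0,1]$; only Theorem 13 needs $\beta<1$. Call round $N$ *lucky* if $U_N'<\beta a_N/|\mathcal B|$. These events are independent of each other and of the messages. Let $\Theta_N$ be the set of minds $(\psi_0,w_u)$ for which $u$ has rank $N$ and reproduces $h_{s_N}$.

**Lemma 8** (Lucky rounds)**.** *Almost surely on $D$, the following holds for all sufficiently large lucky $N$ with $s_N\le H(N)$. There is a first time $t_N$ in streak phase $N$ at which the interval has length at most $\beta a_N$, and*
$$\sum_{\theta=(\psi_0,w)\in\Theta_N}q(w)\,Z_{t_N}^\theta\ge T(N)/\beta.\tag{5}$$
*Moreover, every $(\psi_0,w)\in\Theta_N$ satisfies $\|w-v_N\|\le\eta_N:=2^{-N}+2^{-\lfloor N/|\mathcal X|\rfloor}$.*

*Proof.* Since $a_N\ge c/N^2$, we have $e^{-N}\le\beta a_N$ for all $N$ beyond a deterministic bound. For these $N$, the time $t_N$ exists on $D$.

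While the interval is $[0,z)$ with $z>\beta a_N$, its leftmost piece has length at least $z/|\mathcal B|>U_N'$. So the principal plays $b^*$ from $s_N$ to $t_N$, as every mind in $\Theta_N$ predicts. The left side of (5) therefore equals
$$\frac{\alpha_N\,\mu(h_{s_N})}{\mu(h_{t_N})}\ge\frac{\alpha_N}{\beta a_N}=\frac{T(N)}\beta .$$

A script that reproduces $h_{s_N}$ has $|u_N-U_N|\le e^{-N}$. The probability that $U_N$ lies within $e^{-N}$ of a multiple of $2^{-N}$ is at most $2(2/e)^N$. By Borel–Cantelli, for all large $N$ every such $u_N$ shares its first $N$ digits with $U_N$. This gives the last claim. □

## 4.3 Recurrence Proof

On $D$, call a lucky round *good* if $s_N\le H(N)$, the time $t_N$ exists, and $Z_{t_N}\le6\lambda T(N)$. Otherwise call it *spoilt*. Let $X_n$ be the number of spoilt rounds among the first $n$. Let $A_n$ be the expected number of lucky rounds among the first $n$, so that $A_n=\Theta(\ell(n))$ by (3). Finally, let $F\subseteq[0,1]^{\mathcal X}$ be the closed set of limit points of the messages of good rounds.

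**Lemma 9** (Most lucky rounds are good)**.** *Given $\delta$ and $\beta$, choose $H$ by Lemma 7. There is a $\lambda$, not depending on $\sigma$, such that*
$$\mathbb E[\mathbf 1_DX_n]\le2\delta A_n\ \text{ for all large }n,\qquad\text{and}\qquad\mathbb E[\mathbf 1_D\,\mathrm{Leb}(F^c)]\le2\delta.$$

*Proof.* Since $s_N$ and $U_N'$ are independent, missed deadlines contribute at most $\delta A_n+O(1)$ to the first expectation. Rounds without a time $t_N$ contribute $O(1)$.

For the remaining condition, group the rounds into *levels* $\{N:2^{-k-1}<T(N)\le2^{-k}\}$. The $a_N$ in one level sum to at most 2. So the number of lucky rounds in a level has mean at most 1 and, by independence, second moment at most 2.

Let $m$ be the first round of a level. If a round $N$ in this level has $Z_{t_N}>6\lambda T(N)$, then $Z_{t_N}>3\lambda T(m)$ and $\Lambda_{t_N}\ge m$. For large $m$, Lemma 6 bounds the probability that there is such a round by $2/\lambda$. By Cauchy–Schwarz, the expected number of lucky rounds in the level that are spoilt in this way is at most $2/\sqrt\lambda$. The first $n$ rounds meet at most $\ell(n)+1$ levels, so
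$$\mathbb E[\mathbf 1_DX_n]\le\delta A_n+2\ell(n)/\sqrt\lambda+O(1).$$
A large enough $\lambda$ gives the first claim.

Let $G$ be a finite union of closed dyadic cubes. By the strong law for independent events with divergent total probability, the number of lucky $N\le n$ with $v_N\in G$ is $(\mathrm{Leb}(G)+o(1))A_n$. Almost surely this holds for all of the countably many $G$ at once.

If $G$ is disjoint from $F$, then by compactness only finitely many good rounds have their message in $G$. Hence $\mathrm{Leb}(G)\le\liminf_nX_n/A_n$. Such sets $G$ exhaust $F^c$, so the same bound holds for $\mathrm{Leb}(F^c)$. Fatou's lemma gives the second claim. □

**Theorem 10** (Almost all values recur)**.** *Under Assumption 3, on every universal machine, almost surely on $D$, Lebesgue-almost every $v\in[0,1]^{\mathcal X}$ is recurrent.*

*Proof.* Fix $\delta>0$ and take $\beta=1$. By (4) and (5), all large good rounds have $Z_{t_N}(\Theta_N)\ge c\,T(N)$. They also have $Z_{t_N}\le6\lambda T(N)$. So there is a constant $c_\delta>0$ such that, almost surely on $D$,
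$$M_{t_N}\big(\|w-v_N\|\le\eta_N\big)\ge c_\delta\quad\text{for all large good }N.\tag{6}$$
Since $\eta_N\to0$, every point of $F$ is recurrent. By Lemma 9,
$$\mathbb E\big[\mathbf 1_D\,\mathrm{Leb}\{v:v\text{ is not recurrent}\}\big]\le2\delta.$$
The left side does not depend on $\delta$, so it is zero. □

For a nonempty history $g$, let $L_t^g$ be the law of the single number $w(g)$ under $M_t$.

**Corollary 11** (Dichotomy)**.** *Under Assumption 3, on every universal machine, the following are almost surely equivalent:*

1. $\sum_td(h_t)<\infty$;
2. *$M_t$ converges in total variation;*
3. *$L_t^g$ converges weakly for at least one $g$.*

*Proof.* Theorem 4 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Suppose that $L_t^g$ has a weak limit, and let $x$ be the last outcome in $g$. By the portmanteau theorem for closed intervals, the limit has an atom at $v(x)$ for each recurrent $v$. On $D$, Theorem 10 would then give uncountably many atoms. □

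# 5 Changes of Mind

## 5.1 How Often

Fix $g$ and write $L_t=L_t^g$. Let $W(L,L')$ be the Wasserstein distance, that is, the maximum of $|\int f\,dL-\int f\,dL'|$ over 1-Lipschitz $f:[0,1]\to[0,1]$. Let $\mathrm{ch}_\varepsilon(n)$ be the largest number of time intervals $[s,t]\subseteq[0,n]$ with disjoint interiors and $W(L_s,L_t)\ge\varepsilon$.

**Theorem 12** (Inverse busy beaver rate)**.** *On every universal machine:*

1. *For any $\sigma$ and $\varepsilon>0$, almost surely $\mathrm{ch}_\varepsilon(n)\le C_\varepsilon\ell(n)+O(1)$, where $C_\varepsilon$ depends only on $\varepsilon$.*
2. *Under Assumption 3, for every $\delta>0$ there is an $\varepsilon>0$ with $P\big(D\cap\{\mathrm{ch}_\varepsilon(n)<\varepsilon\ell(n)\}\big)\le\delta$ for all large $n$.*

*Proof of 1.* We begin with the bound
$$Z_t\ge c\,T(t)\qquad(t\ge1).\tag{7}$$
This adapts the usual estimate for Cover's (1974) extension probability; compare Solomonoff (1978). For each $N$, draw $y(h)\sim\mu(\cdot\mid h)$ independently for all $h$ shorter than $N$, and put $y=b^*$ elsewhere. The utility functions $2^{-N}\mathbf 1[b=y(h)]$ are distinct for distinct $(N,y)$, and each has optimal policy $y$. By the coding theorem, each has prior weight at least $c\,\alpha_N\Pr(y)$. For $N\ge t$, the policy $y$ reproduces $h_t$ with probability $\mu(h_t)$. Summing over $N\ge t$ gives (7).

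Next we use the upcrossing strategy of Dubins (1962). For $f:[0,1]\to[0,1]$, put $r_t=1+\int f\,dL_t\in[1,2]$. Both $Z_t$ and $r_tZ_t$ are martingales. Fix $1\le z_1<z_2$ and start with one unit of the first. Exchange everything for the second when $r_t\le z_1$, exchange back when $r_t\ge z_2$, and repeat.

The resulting wealth is a nonnegative martingale, so it is almost surely bounded. After $j$ upcrossings of $[z_1,z_2]$ it is at least $\frac12(z_2/z_1)^jZ_t$. By (7), the number of upcrossings up to time $n$ is at most $\ell(n)/\log_2(z_2/z_1)+O(1)$.

Finally, take a finite $\varepsilon/4$-net of the 1-Lipschitz functions. A change of size $\varepsilon$ moves $r$ by at least $\varepsilon/2$ for some $f$ in the net. It therefore crosses a cell of a fixed grid of mesh $\varepsilon/4$. There are finitely many functions and cells, and downcrossings exceed upcrossings by at most one for each. □

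*Proof of 2.* Use the construction behind (6), and fix an integer $J\ge4/c_\delta$. Split the lucky rounds, in order, into batches of $J$. Their messages are independent and uniform. Let $x$ be the last outcome in $g$. Call a batch *spread* if its numbers $v_N(x)$ are pairwise more than $4\eta$ apart, and choose $\eta>0$ so that this has probability above $3/4$. Call a batch *useful* if it is spread and at least half of its rounds are good.

Consider a useful batch late enough that (6) applies and $\eta_N\le\eta$. Let $f_N$ be 1 within distance $\eta$ of $v_N(x)$, 0 beyond distance $2\eta$, and linear in between. Over the batch, these functions sum to at most 1. Let $N_0$ be its first good round. Some good round $N$ of the batch then satisfies
$$\int f_N\,dL_{t_{N_0}}\le2/J\le c_\delta/2,\qquad\text{while}\qquad\int f_N\,dL_{t_N}\ge c_\delta.$$
So the batch contains a change of size at least $\eta c_\delta/2$.

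Given $n$, let $m$ be largest with $H(m)\le n$. By (2) and (3), $A_m\ge c\,\ell(n)$ for large $n$. Almost surely the first $m$ rounds contain $(1+o(1))A_m/J$ complete batches, and eventually at most a quarter of these are not spread. By Lemma 9 and Markov's inequality, $P(D\cap\{X_m>A_m/8\})\le16\delta$. If $X_m\le A_m/8$, then at most $A_m/(4J)$ batches have more than half of their rounds spoilt.

Thus on $D$, outside an event of probability $16\delta+o(1)$, there are at least $A_m/(3J)$ late useful batches. All but the last end before $s_N$ for some good $N\le m$, and hence before $H(m)\le n$. Rescaling $\delta$ and taking $\varepsilon$ small completes the proof. □

## 5.2 How Far

The credence that a recurrent value regains depends on the machine. In the spirit of the bad priors of Leike and Hutter (2015), it can be made close to 1.

**Theorem 13** (Near certainty of every value)**.** *Suppose Assumption 3(b) holds, and let $0<\varepsilon<1$. There is a universal machine such that, for every $\sigma$, the following holds with probability at least $1-\varepsilon$: for every $v\in[0,1]^{\mathcal X}$,*
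$$M_t\big(\|w-v\|<\varepsilon\big)>1-\varepsilon\quad\text{for infinitely many }t.$$

*Proof.* Start with any universal machine, and keep all notation of Section 4 for it. Take $H$ from case (b) of Lemma 7. Let $e_0$ be an index of $\psi_0$, regard $q$ as a weight on canonical indices, and let $\zeta\in(0,1)$ be rational. Apply the Kraft–Chaitin theorem to
$$\tfrac13\big(\mathbf 1[e=e_0]+q(e)+\zeta2^{-K(e)}\big).$$
The last term makes the new machine universal. Using (4), its prior $p'$ satisfies
$$p'(\psi_0,w)\ge q(w)/144,\qquad p'(\psi,w)\le\mathbf 1[\psi=\psi_0]\,q(w)+C\zeta\,p(\psi,w),$$
where $C$ does not depend on $\zeta$, $\beta$ or $\delta$.

Consider the weights $p'(\theta)Z^\theta_{t_N}$ in a large good round. By (5), their sum over $\Theta_N$ is at least $T(N)/(144\beta)$. The upper bound on $p'$ splits the sum over all other minds into four parts.

- Other scripts of rank $N$ have been refuted.
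- Scripts of rank $N'>N$ contribute $\alpha_{N'}$, because $t_N\le s_{N'}\le H(N')$. These ranks total at most $T(N)$.
- Scripts of lower rank play $b^*$ throughout message phase $N$. They survive only if $U_N<e^{-N}$, which almost surely happens finitely often.
- The term $C\zeta p$ contributes at most $6C\zeta\lambda T(N)$.

Choose $\beta=\varepsilon/288$ and $\delta=(\varepsilon/4)(\varepsilon/2)^{|\mathcal X|}$. Then choose $\lambda$ by Lemma 9, and $\zeta\le1/(6C\lambda)$. None of these choices depends on $\sigma$. The new posterior odds against $\Theta_N$ are at most $288\beta=\varepsilon$, so its posterior probability exceeds $1-\varepsilon$.

By Lemma 9 and Markov's inequality, $\mathrm{Leb}(F^c)<(\varepsilon/2)^{|\mathcal X|}$ with probability at least $1-\varepsilon/2$. In that case every $v$ is within $\varepsilon/2$ of $F$. The last claim of Lemma 8 finishes the proof. □

# 6 Examples

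**A trembling hand.** The principal intends to follow a computable deterministic policy $y$. At time $t$, with computable probability $\varepsilon_t\le1/2$, she acts uniformly at random instead. In Definition 2, the set $S=\{y(h)\}$ gives a value between $\varepsilon_t/2$ and $2\varepsilon_t$. Any other $\mathrm{unif}_S$ is at distance at least $1/2$ from $\mu(\cdot\mid h)$ in the sum norm, and gives at least $1/16$. So the deviation lies between $\varepsilon_t/8$ and $2\varepsilon_t$.

Whatever the agent and the world do, the posterior therefore almost surely converges if $\sum\varepsilon_t<\infty$. Otherwise almost every $v$ recurs, and so does its opposite $1-v$. A slip rate of one in a billion is enough.

**A tired principal.** Suppose instead that she trembles at a fixed rate, but only after observing that she is tired, and that $\sigma$ is computable. Up to a null set, the posterior converges on exactly those histories in which she is tired finitely often.

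**Cake or death.** Following Armstrong (2015), let the agent's actions include baking and killing. Let the principal tremble at a fixed rate, and let the agent maximise expected discounted $w$. Use the machine of Theorem 13 with $4\varepsilon<1-\gamma$, and let $v$ be the indicator of one agent action.

At the times given by the theorem, the value of each agent policy is within $2\varepsilon/(1-\gamma)$ of its value under $v$. Under $v$, starting with any other action loses at least 1. So with probability at least $1-\varepsilon$, the agent bakes infinitely often and kills infinitely often. At these times it is nearly sure that this is what the principal has always wanted.

# 7 Discussion

**Conservation of expected ethics.** The principle holds throughout, and makes the posterior converge with probability one under the agent's own belief. But that belief gives probability zero to the histories that a persistently fallible principal produces. The agent resembles a Bayesian change-point detector (Shiryaev, 1963) that is certain the slips will end, and so keeps raising false alarms. The simplicity prior attaches a fresh random utility function to each alarm.

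**A repair.** Suppose the prior also gives positive weight to a hypothesis whose policy is exactly $\mu$. Then $Z_t$ is bounded below, and the first paragraph of the proof of Theorem 4 gives convergence. Allowing every computable sequence of slip rates thus restores convergence for trembling principals. It does not make the limit correct.

**Limitations.** The results for arbitrary machines concern the posterior distribution. The agent acts on posterior expectations, and we have shown that these wander only on some machines. We do not know whether a carefully balanced machine can hold the mean steady while the distribution moves. Also, by Theorem 12 the changes of mind eventually become extremely rare. This limits their cost on average, but it also means that a long stable period does not show that learning is over.

# 8 Conclusions

Under Assumption 3, the universal IRL posterior settles exactly when the principal's deviations from the rational model are summable. Otherwise it returns forever to almost every way of valuing outcomes, at an inverse busy beaver rate, and no choice of universal machine prevents this. Being able to explain every finite record of mistakes is not enough to give a value learner stable values.

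# References

Andreev, M. (2016). Busy beavers and Kolmogorov complexity. In *Computability in Europe*. arXiv:1703.05170.

Armstrong, S. (2015). Motivated value selection for artificial agents. In *AAAI Workshops*.

Armstrong, S. and Mindermann, S. (2018). Occam's razor is insufficient to infer the preferences of irrational agents. In *NeurIPS*. arXiv:1712.05812.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58.

Cover, T. M. (1974). Universal gambling schemes and the complexity measures of Kolmogorov and Chaitin. Technical report, Stanford University.

Downey, R. G. and Hirschfeldt, D. R. (2010). *Algorithmic Randomness and Complexity*. Springer.

Dubins, L. E. (1962). Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics*, 6:226–241.

Everitt, T., Filan, D., Daswani, M., and Hutter, M. (2015). Wireheading and value learning in rational agents. Early draft, November 18.

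Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36:454–456.

Hong, J., Bhatia, K., and Dragan, A. (2023). On the sensitivity of reward inference to misspecified human models. In *ICLR*. arXiv:2212.04717.

Hutter, M. and Muchnik, A. (2007). On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382:247–261.

Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33:203–221.

Lattimore, T. and Hutter, M. (2015). On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 588:2–15.

Leike, J. and Hutter, M. (2014). Indefinitely oscillating martingales. In *Algorithmic Learning Theory*. arXiv:1408.3169.

Leike, J. and Hutter, M. (2015). Bad universal priors and notions of optimality. In *COLT*. arXiv:1510.04931.

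Sezener, C. E. (2015). Inferring human values for safe AGI design. In *Artificial General Intelligence*, pages 152–155.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*, 8:22–46.

Skalse, J. and Abate, A. (2024). Partial identifiability and misspecification in inverse reinforcement learning. arXiv:2411.15951.

Solomonoff, R. J. (1978). Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24:422–432.
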